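# Soft Margin Classifiers: Sharp Error Analysis at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We sharpen the main error bound of Chen, Wu, Ying and Zhou (2004) for the $q$-norm soft margin classifier with offset. Let $m$ be the sample size, $C$ the regularization parameter and $\Delta$ the regularized risk. We show that the sample error is governed by the capacity of the kernel at the scale $C\Delta$. For kernels with polynomial complexity exponent $s<2$ this gives the term $(C\Delta)^{s/2}/m$, where earlier oracle inequalities give $C^{s/2}/m$ or $C\Delta/m$. The bound is proved with high confidence and, with leading constant one, in expectation. For Sobolev kernels the resulting rates are minimax optimal at every level of the Bayes error. For weakly separable distributions with separation exponent $\theta$, the optimal learning exponent is shown to be $\theta/(\theta+\min\{s,2\})$, which solves a problem posed by those authors.

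**Keywords:** support vector machine, oracle inequality, sample error, weakly separable distribution, minimax rate

## 1. Introduction

This paper asks how the capacity of the kernel and the amount of label noise together determine the error of the $q$-norm soft margin classifier. We use the setting of Chen, Wu, Ying and Zhou (2004), cited below as CWYZ.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $Z=X\times\{1,-1\}$, with marginal $\rho_X$ and regression function $f_\rho(x)=E(y|x)$. The misclassification error $\mathcal R(f)=\mathrm{Prob}\{f(x)\ne y\}$ is smallest for the Bayes rule $f_c=\mathrm{sgn}(f_\rho)$.

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$ and $\kappa=\max_x\sqrt{K(x,x)}>0$. An element $f=f^*+b_f$ of $\overline{\mathcal H}_K$ is a pair consisting of $f^*\in\mathcal H_K$ and an offset $b_f\in\mathbb R$. For the loss $V(y,t)=(1-yt)_+^q$ and an independent sample $\mathbf z=(x_i,y_i)_{i=1}^m$ from $\rho$, put
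$$\mathcal E(f)=\int_Z V(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_i,f(x_i)).$$
The classifier is $\mathrm{sgn}(f_{\mathbf z})$, where $f_{\mathbf z}$ is any measurable choice of
$$f_{\mathbf z}\in\arg\min_{f\in\overline{\mathcal H}_K}\Big\{\mathcal E_{\mathbf z}(f)+\frac1{2C}\|f^*\|_K^2\Big\}.\tag{1}$$
The projection $\pi(f)=\max\{-1,\min\{1,f\}\}$ (Bartlett, 1998) preserves signs and does not increase the loss. For $q>1$ the risk $\mathcal E$ is minimized by
$$f_q=\frac{(1+f_\rho)^{1/(q-1)}-(1-f_\rho)^{1/(q-1)}}{(1+f_\rho)^{1/(q-1)}+(1-f_\rho)^{1/(q-1)}}.\tag{2}$$

We assume throughout that **either $q>1$, or $q=1$ and $\mathcal R(f_c)=0$**. In the second case $f_q:=f_c$. The letter $c$ and the symbols $\lesssim,\gtrsim$ refer to constants depending only on $q$.

The *noise level* is $\nu:=\mathcal E(f_q)$. It satisfies $\mathcal R(f_c)\le\nu\le\mathcal E(f_c)=2^q\mathcal R(f_c)$. For an arbitrary *regularizing function* $f_{K,C}\in\overline{\mathcal H}_K$, set
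$$\mathcal D(C)=\mathcal E(f_{K,C})-\nu+\frac1{2C}\|f_{K,C}^*\|_K^2,\qquad \Delta=\nu+\mathcal D(C).$$

**Definition 1** *Let $\mathcal B$ be the unit ball of $\mathcal H_K$. Let $\mathcal N_\infty(\eta)$ be the least number of closed balls of radius $\eta$ in $C(X)$ that cover $\mathcal B$. Let $\mathcal N_m(\eta)$ be the corresponding number for the maximum norm on $2m$ points of $X$, maximized over the points. For $m\le\infty$ and $A>0$ define*
$$\Psi_m(A)=\Big(\int_0^1\sqrt{1+\log\mathcal N_m(w/\sqrt A)}\,dw\Big)^2,\qquad \Gamma(A)=\sup\log\det\Big(I+\big(\sqrt{\mu_i\mu_j}\,K(x_i,x_j)\big)_{i,j}\Big).$$
*The supremum is over finite families of points $x_i\in X$ and weights $\mu_i\ge0$ with $\sum\mu_i\le A$. We put $\Psi_m(0)=1$ and $\Gamma(0)=0$.*

Thus $\Psi_m$ is a squared entropy integral, and $\Gamma$ is a weighted form of the maximal information gain (Srinivas et al., 2010). The next proposition is proved in the Appendix.

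**Proposition 2** *The functions $\Psi_m$ and $\Gamma$ are nondecreasing, and*

(a) $\Psi_m(tA)\le t\Psi_m(A)$ *and* $\Gamma(tA)\le t\Gamma(A)$ *for* $t\ge1$;

(b) $\log(1+\kappa^2A)\le\Gamma(A)\le\min\{\kappa^2A,\,4\Psi_\infty(A)\}$;

(c) $\Psi_m(A)\le\min\{\Psi_\infty(A),\,c(1+\Gamma(A))\log^3(2m)\}$ *for* $m<\infty$.

We say that $K$ has *polynomial complexity exponent* $s>0$ if $\log\mathcal N_\infty(\eta)=O(\eta^{-s})$ as $\eta\to0$. When $s<2$, integration gives a constant $c_K$ such that
$$\Psi_m(A)+\Gamma(A)\le c_K(1+A^{s/2}).\tag{3}$$

Our main result is Theorem 10. It says that if $V(y,f_{K,C}(x))\le M$ almost surely and $0<\beta\le1$, then with confidence $1-\delta$,
$$\mathcal E(\pi(f_{\mathbf z}))-\nu\le(1+\beta)\mathcal D(C)+\frac{c}{\beta m}\Big\{\Psi_m(C\Delta_\delta)+(1+M)\log\frac2\delta\Big\},\qquad \Delta_\delta:=\Delta+\frac Mm\log\frac2\delta.\tag{4}$$
Its companion, Theorem 13, says that for $q>1$,
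$$E\,\mathcal E(\pi(f_{\mathbf z}))-\nu\le\mathcal D(C)+c\,\frac{1+\Gamma(C\Delta)}m.\tag{5}$$
Both hold for every Mercer kernel and every $C>0$. Under (3) the capacity term has order $(C\Delta)^{s/2}/m$.

The main result of CWYZ, their Theorem 21, has the same hypotheses and the same first term as (4). Its sample error is at least of order $m^{-1/2}$ whenever $\nu>0$. The best other bounds known to us are of two kinds, both stated without offset.

The first kind uses the capacity but not the smallness of the risk. Localization gives $9\mathcal D(C)+O\big((C^{s/2}+(1+M)\log(2/\delta))/m\big)$; see Steinwart and Christmann (2008, Theorem 7.23) and, earlier, Steinwart, Hush and Scovel (2007). The second kind uses the smallness of the risk but not the capacity, and gives the term $C\Delta/m$ (Zhang, 2003; see also Srebro, Sridharan and Tewari, 2010). For a randomized least squares algorithm, Jun, Cutkosky and Orabona (2019, Theorem 1) obtain the minimum of the two terms.

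The term $(C\Delta)^{s/2}/m$ gains the factor $\Delta^{s/2}$ over the first kind and the factor $(C\Delta)^{s/2-1}$ over the second. Section 7 shows that the resulting rates cannot be improved by any algorithm.

The comparison has two limits. Like CWYZ we measure capacity in maximum norms, whereas bounds of the first kind need only $L^2$ entropy or eigenvalue decay. Also, for a kernel with no capacity assumption, (4) may lose a factor $\log^3m$ against (5). In the special case of the homogeneous hard margin classifier, Hanneke and Kontorovich (2026) have a capacity-free confidence bound for the misclassification error with no logarithm.

## 2. Application to Weakly Separable Distributions

We first show what (4) and (5) give for the noise-free distributions studied by CWYZ.

**Definition 3** *The distribution $\rho$ has* separation exponent *$\theta\in(0,\infty)$ if there are $f_{\rm sp}\in\overline{\mathcal H}_K$ and $\gamma,c'>0$ such that $\|f_{\rm sp}^*\|_K=1$, $yf_{\rm sp}(x)>0$ almost surely, and $\rho_X\{|f_{\rm sp}|<\gamma t\}\le c't^\theta$ for all $t>0$.*

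Fix $\theta,s>0$, $q\ge1$ and $0<\delta<1$. Problem 12 of CWYZ asks for the largest $\alpha$ such that $\mathcal R(\mathrm{sgn}(f_{\mathbf z}))=O(m^{-\alpha})$ with confidence $1-\delta$, for all kernels with complexity exponent $s$ and all distributions with separation exponent $\theta$. It also asks how to choose $C$.

**Theorem 4** *Let $\bar s=\min\{s,2\}$. The largest such exponent is*
$$\alpha=\frac\theta{\theta+\bar s},\qquad\text{and it is attained by}\qquad C=m^{(\theta+2)/(\theta+\bar s)}.$$
*No learning algorithm has a larger exponent. If $s<2$, then with confidence $1-\delta$,*
$$\mathcal R(\mathrm{sgn}(f_{\mathbf z}))\le\mathcal E(\pi(f_{\mathbf z}))\le\tilde c\Big(m^{-\theta/(\theta+s)}+\frac{\log(2/\delta)}m\Big),\tag{6}$$
*where $\tilde c$ does not depend on $m$ or $\delta$.*

**Proof** Here $\nu=0$. As in CWYZ, take a multiple of the separating function, $f_{K,C}=C^{1/(\theta+2)}f_{\rm sp}$. Its loss is at most $M=1$ and vanishes where $|f_{\rm sp}|\ge C^{-1/(\theta+2)}$. Hence $\mathcal D(C)\le(c'\gamma^{-\theta}+\frac12)\varepsilon$, where $\varepsilon=C^{-\theta/(\theta+2)}=m^{-\alpha}$.

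Let $s<2$ and $\varepsilon'=\varepsilon+\log(2/\delta)/m$. Since $(C\varepsilon)^{s/2}=m\varepsilon$, we have $(C\varepsilon')^{s/2}\le m\varepsilon'$. As $\Delta_\delta=O(\varepsilon')$, (3) and (4) give (6).

If $s\ge2$, then $C=m$. Theorem 13 and $\Gamma(A)\le\kappa^2A$ give $E\,\mathcal E(\pi(f_{\mathbf z}))=O(\varepsilon)$, and Markov's inequality applies.

Optimality for $s<2$ is Proposition 15. For $s\ge2$, every kernel with exponent $s'<2$ also has exponent $s$, and we let $s'\to2$. ■

For $s<2$ the exponents compare as follows.

| Bound | Exponent | $\theta=2,\ s=1$ |
|---|---|---|
| CWYZ, equation (35) | $\theta/(\theta+s+\theta s)$ | $2/5$ |
| capacity term $C^{s/2}/m$ | $\theta/(\theta+s+\theta s/2)$ | $1/2$ |
| capacity term $C\Delta/m$ | $\theta/(\theta+2)$ | $1/2$ |
| Theorem 4 | $\theta/(\theta+s)$ | $2/3$ |

For the misclassification error alone, the exponent in (6) can also be reached by inserting a norm estimate into a relative margin bound of Bartlett (1998). That argument controls neither the $V$-risk nor the excess risk under noise.

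The next example confirms Conjecture 13 of CWYZ. Here (4) would leave a factor $\log m$, which a direct argument avoids.

**Example 1** *Let $\rho_X$ be uniform on $[-\frac12,\frac12]$, $y=\mathrm{sgn}(|x|-\frac14)$, $K(x,x')=(xx')^2$ and $C=m^3$. Then $\mathcal R(\mathrm{sgn}(f_{\mathbf z}))\lesssim\log(2/\delta)/m$ with confidence $1-\delta$.*

**Proof** The function $x^2-\frac1{16}$ separates with $\theta=1$, so the choice above gives $M=1$ and $\mathcal D(C)\lesssim1/m$. By (1) and Bernstein's inequality, the number of training errors is at most $m\mathcal E_{\mathbf z}(f_{\mathbf z})\lesssim\log(2/\delta)$ with confidence $1-\delta/2$.

The classifier is monotone in $|x|$. If its error exceeds $\varepsilon$, where $\varepsilon\le\frac12$, it therefore misclassifies the whole of one of the two sets $\{0<\pm(|x|-\frac14)<\varepsilon/2\}$. By Chernoff's bound, both sets contain at least $m\varepsilon/2$ sample points with probability at least $1-2e^{-m\varepsilon/8}$. Take $\varepsilon$ to be a large multiple of $\log(2/\delta)/m$. If this exceeds $\frac12$, the claim is trivial. ■

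## 3. Comparison of Losses and Errors

This section bounds the increments of the loss in terms of the noise level. For $f:X\to\mathbb R$ define functions of $z=(x,y)$ by
$$\xi_f=1-y\pi(f)(x),\qquad \xi_*=\xi_{f_q},\qquad\omega=\xi_*^{q-1},$$
$$h_f=\xi_f^q-\xi_*^q,\qquad B_f=h_f-q\omega(\xi_f-\xi_*).$$
If $q=1$, then $\xi_*=0$ outside a null set. We discard this set and put $\omega=0$.

For $q>1$ and $a,b\ge0$, not both zero,
$$a^q-b^q-qb^{q-1}(a-b)=q(q-1)(a-b)^2\int_0^1(1-t)\big(b+t(a-b)\big)^{q-2}dt\gtrsim(a-b)^2\max\{a,b\}^{q-2}.\tag{7}$$
Indeed, for $\frac14\le t\le\frac34$ the number $b+t(a-b)$ lies between $\frac14\max\{a,b\}$ and $\max\{a,b\}$.

**Lemma 5** *For measurable $f,g:X\to\mathbb R$:*

(a) $\int\omega\,d\rho=\nu$ *and* $\int h_f\,d\rho=\int B_f\,d\rho=\mathcal E(\pi(f))-\nu$.

(b) $0\le B_f\lesssim1$ *and* $h_f^2+B_f^2+\omega(\xi_f-\xi_*)^2\lesssim B_f$.

(c) *At every point where $|f(x)-g(x)|\le v$,*
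$$(h_f-h_g)^2+(B_f-B_g)^2\lesssim v^2\omega+v(B_f+B_g).$$

**Proof** If $q=1$, then $h_f=B_f=\xi_f\in[0,2]$ and all claims are immediate. Let $q>1$.

By (2), $(1+f_\rho)(1-f_q)^{q-1}=(1-f_\rho)(1+f_q)^{q-1}$, that is, $E(y\omega|x)=0$. Since $\omega=\xi_*^q+y\omega f_q$ and $\xi_f-\xi_*=y(f_q-\pi(f))$, part (a) follows.

Put $L=\max\{\xi_f,\xi_*\}\le2$. Part (b) follows from (7), because $|h_f|\le qL^{q-1}|\xi_f-\xi_*|$ and $\omega\le L^{q-1}$.

For (c), suppose $\xi_f\ge\xi_g$. Then $(h_f-h_g)^2\le q^2\xi_f^{2q-2}\min\{v,\xi_f\}^2$. If $\xi_f\le2\xi_*$, this is $\lesssim v^2\omega$. If $\xi_f>2\xi_*$, it is $\lesssim v\xi_f^q\lesssim vB_f$ by (7). Finally, $B_f-B_g$ differs from $h_f-h_g$ by at most $q\omega v$, and $\omega^2\lesssim\omega$. ■

We also need a low-noise comparison of errors, in the spirit of Bartlett, Jordan and McAuliffe (2006).

**Proposition 6** *Let $q>1$ and $\varepsilon=\mathcal E(\pi(f))-\nu$. Then*
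$$\mathcal R(\mathrm{sgn}(f))-\mathcal R(f_c)\le4\varepsilon+\sqrt{8\mathcal R(f_c)\varepsilon}.$$

**Proof** The left side is $\int_U|f_\rho|\,d\rho_X$, where $U=\{\mathrm{sgn}(f)\ne f_c\}$. Inequality (43) of CWYZ shows that for $x\in U$, the number $f_\rho(x)^2$ is at most twice the conditional excess $V$-risk at $x$. Applied to $\pi(f)$, it gives $\int_Uf_\rho^2\,d\rho_X\le2\varepsilon$.

The part of $U$ where $|f_\rho|\ge\frac12$ thus contributes at most $4\varepsilon$. The rest has measure at most $4\mathcal R(f_c)$, since $\mathcal R(f_c)=\frac12\int(1-|f_\rho|)\,d\rho_X$. Apply the Cauchy–Schwarz inequality there. ■

## 4. Bounding the Coefficients and the Offset

The function $f_{\mathbf z}^*$ lies in a much smaller set than a ball of $\mathcal H_K$, because its coefficients are small in $\ell^1$. The identity behind this is classical. For $q=1$, Wu and Zhou (2005) used it to study linear programming classifiers.

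**Lemma 7** *Let $\lambda>0$, let $f$ minimize $J(f)=\sum_{j=1}^nV(y_j,f(x_j))+\frac\lambda2\|f^*\|_K^2$, and put $t_j=y_jf(x_j)$. There are $a_j\ge0$ such that $-a_j$ is a subgradient of $(1-t)_+^q$ at $t_j$ and*
$$\lambda f^*=\sum_j a_jy_jK_{x_j},\qquad\sum_j a_jy_j=0,\qquad\lambda\|f^*\|_K^2\le\sum_j a_j\le2qJ(f).$$

**Proof** The two equations express $0\in\partial J(f)$. They imply $\sum a_jt_j=\lambda\|f^*\|_K^2$. Also $a_j(1-t_j)=q(1-t_j)_+^q$. Hence $\sum a_j=\lambda\|f^*\|_K^2+q\sum(1-t_j)_+^q$. ■

Now fix $2m$ points $\bar{\mathbf z}=(z_1,\dots,z_{2m})$. Write $\bar P$ for the average over them, $\|f\|_{\bar{\mathbf z}}=\max_i|f(x_i)|$ and $\bar\nu=\bar P\omega$. For $A>0$ put
$$\mathcal W=\Big\{g=\sum_{i=1}^{2m}\alpha_iK_{x_i}:\ \sum_i|\alpha_i|\le A,\ \|g\|_K^2\le A\Big\},\qquad \mathcal G=\big\{f:\ f^*\in\mathcal W,\ |b_f|\le1+\kappa\|f^*\|_K\big\}.$$
We localize by setting
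$$\bar r(f)=\bar PB_f+\frac1{2C}\|f^*\|_K^2,\qquad\mathcal G_r=\{f\in\mathcal G:\bar r(f)\le r\}.$$
Let $e_j=1+\log\mathcal N_m(2^{-j}/\sqrt A)$. Splitting the entropy integral dyadically gives
$$\sum_{j\ge0}2^{-j}\sqrt{e_j}\le2\sqrt{\Psi_m(A)}.\tag{8}$$

**Lemma 8** *Let $A\ge2C\bar\nu$ and $r>0$. Let $\ell\ge0$ be the largest integer with $u:=4^{-\ell}\ge\min\{1,\sqrt{r/\bar\nu}\}$, where $r/0=\infty$. Then $u^2\bar\nu\le16r$. For each $k\ge0$, the set $\mathcal G_r$ has a partition into at most $\exp(H_k)$ cells of $\|\cdot\|_{\bar{\mathbf z}}$-diameter at most $2\cdot4^{-k}u$, where*
$$H_k=\min\Big\{e_{2k+1},\ \sum_{j=0}^{k+\ell+3}e_j\Big\}+c(e_0+k).$$

**Proof** The inequality $u^2\bar\nu\le16r$ follows from the maximality of $\ell$. We partition the functions $f^*$ and the offsets separately, each into cells of diameter at most $4^{-k}u$.

*Using the norm.* For $f\in\mathcal G_r$ we have $\|f^*\|_K^2\le\min\{A,2Cr\}\le u^2A$, because $A\ge2C\bar\nu$. The ball $u\sqrt A\,\mathcal B$ is covered by at most $\exp(e_{2k+1})$ balls of radius $4^{-k}u/2$.

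*Using the coefficients.* We claim that for each $n\ge0$, the set $\mathcal W$ has a partition into at most $\exp(\sum_{j\le n+3}e_j)$ cells of diameter at most $4^{-n}$. The argument is borrowed from the duality theory of entropy numbers (Tomczak-Jaegermann, 1987).

For $n=0$, cover $\sqrt A\,\mathcal B$ by balls of radius $\frac12$. If $g,g'$ lie in one cell at level $n$, then
$$\|g-g'\|_K^2=\sum_i(\alpha_i-\alpha_i')(g-g')(x_i)\le2A\,4^{-n}.$$
So the cell lies in a translate of $2^{1-n}\sqrt A\,\mathcal B$. This translate is covered by at most $\exp(e_{n+4})$ balls of radius $4^{-n-1}/2$, which proves the claim. We use it with $n=k+\ell$.

*The offsets.* We show that they lie in an interval of length $\lesssim u(1+\kappa\sqrt A)$. This is clear if $u=1$. If $u<1$, then $\bar\nu>0$ and $\sqrt{r/\bar\nu}\le u$. Both $|b_f-\pi(b_f)|$ and $\|\pi(f)-\pi(b_f)\|_\infty$ are at most $\kappa u\sqrt A$. By the Cauchy–Schwarz inequality and Lemma 5(b),
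$$\Big|b_f-\frac{\bar P(\omega f_q)}{\bar\nu}\Big|\le2\kappa u\sqrt A+\frac{\bar P(\omega|\pi(f)-f_q|)}{\bar\nu}\le2\kappa u\sqrt A+c\sqrt{r/\bar\nu}.$$
Thus $\lesssim4^k(1+\kappa\sqrt A)$ subintervals suffice. At a point where $K(x,x)=\kappa^2$, the values of the functions in $\mathcal B$ fill $[-\kappa,\kappa]$. Hence $\kappa\sqrt A\le\mathcal N_m(1/\sqrt A)\le\exp(e_0)$, and the offsets contribute at most $c(e_0+k)$ to $H_k$. ■

## 5. The Error Bound with High Confidence

We apply Dudley's chaining method to these partitions. Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. For $F:Z\to\mathbb R$ put
$$S(F)=\frac1m\sum_{i=1}^m\sigma_i\big(F(z_{m+i})-F(z_i)\big).$$

**Lemma 9** *Let $A\ge2C\bar\nu$, $r>0$ and $t\ge1$. With probability at least $1-e^{-t}$ over the signs,*
$$|S(h_f)|+|S(B_f)|\lesssim\sqrt{\frac{r(\Psi_m(A)+t)}m},\qquad\forall f\in\mathcal G_r.$$

**Proof** Choose one element in each cell of the partitions in Lemma 8. Let $f^{(k)}\in\mathcal G_r$ be the element chosen in the cell of $f$ at level $k$. For $F=h$ or $F=B$ we have, on the $2m$ points,
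$$F_f=F_{f^{(0)}}+\sum_{k\ge1}\big(F_{f^{(k)}}-F_{f^{(k-1)}}\big).$$
Call these terms $G_0,G_1,\dots$. Lemma 5(b) gives $\bar PG_0^2\lesssim r$. For $k\ge1$, Lemma 5(c) with $v=10\cdot4^{-k}u$ gives
$$\bar PG_k^2\lesssim16^{-k}u^2\bar\nu+4^{-k}ur\lesssim(16^{-k}+4^{-k-\ell})\,r.$$

There are at most $2\exp(2H_k)$ possible functions $G_k$. By Hoeffding's inequality, $|S(G)|>\sqrt{8x\bar PG^2/m}$ has probability at most $2e^{-x}$ for each fixed $G$. Use $x=2H_k+t+k+2$ at level $k$ and take a union bound. Outside an event of probability at most $e^{-t}$,
$$|S(F_f)|\lesssim\sqrt{\frac rm}\,\sum_{k\ge0}(4^{-k}+2^{-k-\ell})\sqrt{H_k+t+k}.$$
We pair the weight $4^{-k}$ with the first entry of the minimum in $H_k$, and the weight $2^{-k-\ell}$ with the second. Since
$$\sum_k4^{-k}\sqrt{e_{2k+1}}+\sum_k2^{-k-\ell}\sum_{j\le k+\ell+3}\sqrt{e_j}\le18\sum_j2^{-j}\sqrt{e_j},$$
and the remaining terms sum to $\lesssim\sqrt{e_0+t}$, the lemma follows from (8). ■

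We can now prove the main result.

**Theorem 10** *Let $K$ be any Mercer kernel, $C>0$, $f_{K,C}\in\overline{\mathcal H}_K$, and $V(y,f_{K,C}(x))\le M$ almost surely. Let $0<\delta<1$ and $\Delta_\delta=\mathcal E(f_q)+\mathcal D(C)+M\log(2/\delta)/m$. With confidence $1-\delta$, for all $0<\beta\le1$,*
$$\mathcal E(\pi(f_{\mathbf z}))-\mathcal E(f_q)+\frac{\|f_{\mathbf z}^*\|_K^2}{2C}\le(1+\beta)\mathcal D(C)+\frac c{\beta m}\Big\{\Psi_m(C\Delta_\delta)+(1+M)\log\frac2\delta\Big\}.$$

**Proof** If $\Delta_\delta=0$, then $f_{K,C}$ is a constant with zero loss. The label is then almost surely constant and the left side vanishes. So let $\Delta_\delta>0$, and put
$$D=\mathcal D(C),\qquad t=\log\frac6\delta\le3\log\frac2\delta,\qquad T=\frac{\Psi_m(C\Delta_\delta)+(1+M)t}m,\qquad r_0=D+T.$$
Extend $\mathbf z$ to $\bar{\mathbf z}$ by an independent sample $z_{m+1},\dots,z_{2m}$. Let $P$ and $P'$ denote the averages over the two halves.

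We use Bernstein's inequality in the following form. If $|\zeta|\le b$, a one-sided deviation of the mean of $m$ or more independent copies is $\lesssim\sqrt{tE\zeta^2/m}+bt/m$ with probability at least $1-e^{-t}$. If also $\zeta\ge0$, that mean is then at most $2E\zeta+cbt/m$. In total we exclude six events, each of probability at most $e^{-t}$.

*Step 1: Locate $f_{\mathbf z}$.* Outside two events,
$$\mathcal E_{\mathbf z}(f_{K,C})+\frac1{2C}\|f_{K,C}^*\|_K^2\lesssim\Delta_\delta\qquad\text{and}\qquad\bar\nu\lesssim\Delta_\delta.$$
For the second bound, note that $\bar\nu=0$ almost surely if $\nu=0$. If $\nu>0$, then $\mathrm{sgn}(f_{K,C})$ errs with positive probability, so $M\ge1$.

Take $A=c_1C\Delta_\delta$ with $c_1\ge1$ large enough, depending only on $q$. Then $A\ge2C\bar\nu$, and Lemma 7 with $\lambda=m/C$ gives $f_{\mathbf z}^*\in\mathcal W$. Let $f$ be obtained from $f_{\mathbf z}$ by truncating the offset at $\pm(1+\kappa\|f_{\mathbf z}^*\|_K)$. Then $f\in\mathcal G$, $f^*=f_{\mathbf z}^*$ and $\pi(f)=\pi(f_{\mathbf z})$. The quantity to be bounded is
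$$\Theta=\int h_f\,d\rho+\frac1{2C}\|f^*\|_K^2.$$

*Step 2: Estimate the empirical excess risk.* The variable $\zeta=V(y,f_{K,C}(x))-\xi_*^q$ is the sum of $h_{f_{K,C}}$ and a variable with values in $[0,M]$. Both summands have nonnegative mean, and $E\zeta\le D$. So Lemma 5 gives $E\zeta^2\lesssim(1+M)D$. By (1), outside a third event,
$$Ph_f+\frac{\|f^*\|_K^2}{2C}\le P\zeta+\frac{\|f_{K,C}^*\|_K^2}{2C}\le D+c\sqrt{r_0T}.\tag{9}$$

*Step 3: Compare the two halves.* Exchanging $z_i$ and $z_{m+i}$ changes neither the law of $\bar{\mathbf z}$ nor $\mathcal G$, $\bar r$, $\bar\nu$. Hence Lemma 9 applies with $P'-P$ in place of $S$, on the event $A\ge2C\bar\nu$. For each $j\ge0$ use it with $r=2^jr_0$ and with $t+j+1$ in place of $t$. Since $\Psi_m(A)\le c_1\Psi_m(C\Delta_\delta)$, outside a fourth event,
$$|(P'-P)h_g|+|(P'-P)B_g|\lesssim\Xi_j:=\sqrt{(j+1)2^jr_0T},\qquad\forall j\ge0,\ g\in\mathcal G_{2^jr_0}.\tag{10}$$
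The function $f$ is independent of the second half. By Lemma 5 and Bernstein's inequality, outside two last events,
$$\int h_f\,d\rho\le P'h_f+c\sqrt{\Theta T}+cT,\qquad P'B_f\le2\Theta+cT.\tag{11}$$

*Step 4: Combine the estimates.* Let $j\ge0$ be minimal with $\bar r(f)\le2^jr_0$. Note that $T\le\sqrt{r_0T}\le\Xi_j$. By (9), (10) and (11),
$$\Theta\le D+c\sqrt{\Theta T}+c\,\Xi_j,\tag{12}$$
so $\Theta\lesssim r_0+\Xi_j$. Using (10) and (11) for $B_f$, we get
$$\bar r(f)\lesssim\Theta+\Xi_j\lesssim r_0\sqrt{(j+1)2^j}.$$
If $j\ge1$, the left side exceeds $2^{j-1}r_0$. Therefore $j\lesssim1$, and so $\Xi_j\lesssim\sqrt{r_0T}$ and $\Theta\lesssim r_0$. Now (12) gives
$$\Theta\le D+c\sqrt{DT}+cT\le(1+\beta)D+cT/\beta.\qquad■$$

**Remark 11** *The factor $1+M$ cannot be dropped. Let $K(x,x')=xx'$ on $[-1,1]$, $L=2m^{1/q}$ and $\delta\le\frac14$. Give mass $2\delta/m$ to $(1,-1)$, and split the rest equally between $(1/L,1)$ and $(-1/L,-1)$. For $f_{K,C}(x)=Lx$ and $C=L^2/\delta$ we have $\nu=0$, $\mathcal D(C)\lesssim\delta$ and, for fixed $\delta$, $\Psi_m(C\Delta_\delta)=O(\log m)$.*

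*With probability greater than $\delta$ the point $(1,-1)$ is drawn. Then $\mathcal E_{\mathbf z}(f_{\mathbf z})\le1$ forces $f_{\mathbf z}(1)<L/2$. The affine function $f_{\mathbf z}$ therefore has margin below $\frac12$ at one of the other two points, and $\mathcal E(\pi(f_{\mathbf z}))\ge2^{-q-2}$.*

## 6. Error Analysis by Leaving One Point Out

In expectation, $M$ and $\beta$ disappear and $\Gamma$ takes the place of the entropy integral. Leave-one-out arguments were used for kernel methods by Zhang (2003), and for truncated least squares by Mourtada, Vaškevičius and Zhivotovskiy (2021). The telescoping of determinants below is familiar from online learning (see Jun, Cutkosky and Orabona, 2019). We apply it with the points weighted by their dual coefficients and taken in order of decreasing weight.

**Lemma 12** *In Lemma 7, let $f_{-i}$ be any minimizer of the functional $J_i$ obtained by deleting the $i$-th loss from $J$. Put $A=\lambda^{-1}\sum_j a_j$. If $q>1$, then*
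$$\sum_{i=1}^nV\big(y_i,\pi(f_{-i})(x_i)\big)\le J(f)+c(1+\Gamma(A)).$$
*If $q=1$, the same holds with $9J(f)$ in place of $J(f)$.*

**Proof** Let $d_j(v)=(1-t_j+v)_+^q-(1-t_j)_+^q-a_jv\ge0$. By Lemma 7, for every $g\in\overline{\mathcal H}_K$,
$$J_i(f-g)-J_i(f)=\frac\lambda2\|g^*\|_K^2+\sum_{j\ne i}d_j(y_jg(x_j))-a_iy_ig(x_i).\tag{13}$$
Put $I=\{i:a_i>0,\ t_i>-1\}$ if $q>1$, and $I=\{i:0<a_i\le\frac12\}$ if $q=1$.

*Step 1: Indices outside $I$.* Suppose $a_i=0$. Then (13) with $g=f-f_{-i}$ shows that $g$ is constant, and that $f_{-i}$ has zero loss at every $j\ne i$ with $a_j=0$. If $f_{-i}$ has positive loss at $i$, it follows that $t_i<t_j$ for all such $j$ with $y_j=y_i$. This happens for at most one index per label, so these indices contribute at most $2^{q+1}$.

If $q>1$ and $t_i\le-1$, the $i$-th term is at most $2^q\le V(y_i,f(x_i))$. If $q=1$ and $a_i>\frac12$, it is at most $4a_i$, and such terms sum to at most $8J(f)$.

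*Step 2: A perturbation inequality.* For $i\in I$ let $u_i=\min\{1,(y_i(f-f_{-i})(x_i))_+\}$. The projected loss is a bounded, Lipschitz, nonincreasing function of the margin. So the $i$-th term is at most $V(y_i,f(x_i))+cu_i$, and it remains to prove $\sum_{i\in I}u_i\lesssim1+\Gamma(A)$.

For $j\in I$ we have
$$d_j(v)\gtrsim a_j\min\{v^2,|v|\}.$$
When $q=1$, this holds because $t_j=1$ and $d_j(v)=v_+-a_jv$. When $q>1$, put $\xi=1-t_j\in(0,2)$, so that $a_j=q\xi^{q-1}$. The bound follows from (7) for $-\xi\le v\le1$, from convexity for $v>1$, and from $d_j(v)\ge(q-1)\xi^{q-1}|v|$ for $v<-\xi$.

Fix $i\in I$ with $u_i>0$. Let $g$ be the multiple of $f-f_{-i}$ with $y_ig(x_i)=u_i$. The multiplier lies in $(0,1]$, so $J_i(f-g)\le J_i(f)$ by convexity. Then (13) and $u_i\le1$ give
$$\lambda\|g^*\|_K^2+\sum_{j\in I}a_j\min\{g(x_j)^2,|g(x_j)|\}\lesssim a_iu_i.\tag{14}$$

*Step 3: Summation.* If $\kappa\|g^*\|_K\le u_i/4$, then $|g|\ge u_i/2$ everywhere. So (14) gives $u_i\lesssim a_i/\sum_{j\in I}a_j$, and these indices contribute $\lesssim1$ in total.

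Otherwise $|b_g|\le5\kappa\|g^*\|_K$. In $\mathcal H_K\oplus\mathbb R$ put $w=(g^*,b_g/\kappa)$ and $\Phi_j=(K_{x_j},\kappa)$. Then $g(x_j)=\langle w,\Phi_j\rangle$ and $\|w\|^2\le26\|g^*\|_K^2$. Number $I$ as $1,\dots,N$ so that $a_1\ge\dots\ge a_N$, and let
$$T_i=\mathrm{Id}+\lambda^{-1}\sum_{j\le i}a_j\,\Phi_j\otimes\Phi_j.$$
For $j\le i$ we have $a_j\ge a_i$, so (14) forces $|g(x_j)|\lesssim1$. Hence (14) implies $\lambda\langle w,T_iw\rangle\lesssim a_iu_i$. Since $u_i^2\le\langle w,T_iw\rangle\langle\Phi_i,T_i^{-1}\Phi_i\rangle$, we obtain
$$u_i\lesssim\frac{a_i}\lambda\langle\Phi_i,T_i^{-1}\Phi_i\rangle=1-\frac{\det T_{i-1}}{\det T_i}\le\log\frac{\det T_i}{\det T_{i-1}}.$$
These logarithms are nonnegative and sum over $I$ to $\log\det T_N$. The Gram matrix of the $\Phi_j$ is a rank one perturbation of that of the $K_{x_j}$. Therefore $\log\det T_N\le\Gamma(A)+\log(1+\kappa^2A)\le2\Gamma(A)$. ■

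**Theorem 13** *For $q>1$, inequality (5) holds for every Mercer kernel, every $C>0$ and every $f_{K,C}\in\overline{\mathcal H}_K$. For $q=1$ and $\mathcal R(f_c)=0$, it holds with $9\mathcal D(C)$ in place of $\mathcal D(C)$.*

**Proof** As before we may assume $\Delta>0$. Apply Lemma 12 to $n=m+1$ independent points, with $\lambda=m/C$ and with $f_{-i}$ the output of (1) on the remaining $m$ points. Each term on the left has expectation $E\,\mathcal E(\pi(f_{\mathbf z}))$.

On the right, $EJ(f)\le EJ(f_{K,C})\le(m+1)\Delta$. By Lemma 7, $EA\le4qC\Delta$. Proposition 2(a) gives $\Gamma(A)\le(1+A/(C\Delta))\Gamma(C\Delta)$, so $E\,\Gamma(A)\lesssim\Gamma(C\Delta)$. Divide by $m+1$. ■

## 7. Optimal Rates of Convergence

Let $0<s<2$. Our lower bounds use the *Sobolev kernel*, for which $X=[0,1]^d$ and $\mathcal H_K=H^{d/s}(X)$. It has polynomial complexity exponent $s$ (Birman and Solomyak, 1967).

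We need one further property. For each open cube $Q\subset X$ there is $c_Q\ge1$ such that the following holds. For every $N$ there are points $x_1,\dots,x_N\in Q$ and, for each $\sigma\in\{\pm1\}^N$, a function $g_\sigma$ supported in $Q$ with
$$g_\sigma(x_j)=\sigma_j,\qquad\|g_\sigma\|_K\le c_QN^{1/s}.\tag{15}$$
To see this, divide $Q$ into $\lceil N^{1/d}\rceil^d$ equal cubes and place signed, rescaled copies of a smooth bump in $N$ of them. The sum has $L^2$ norm $O(1)$ and $H^k$ norm $O(N^{k/d})$ for an integer $k>d/s$. Hölder's inequality for the Fourier transform then gives (15).

We also fix an open cube $Q_0\subset X$, a point $x_0\in X$ outside its closure, and a smooth function $g_0$ with $g_0(x_0)=1$ and $g_0=0$ on $Q_0$.

Let $\widetilde{\mathcal D}(C)$ be the infimum of $\mathcal D(C)$ over all regularizing functions. For $0<p\le1$, $0\le\tau\le\frac12$ and $c_0>0$, consider the class
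$$\mathcal P=\big\{\rho:\ \mathcal R(f_c)\le\tau,\ \ \widetilde{\mathcal D}(C)\le c_0C^{-p}\ \text{ for all }C>0\big\}$$
and the rate
$$\varepsilon_m=\max\Big\{m^{-\frac{2p}{2p+s(1-p)}},\ \Big(\frac{\tau^{s/2}}m\Big)^{\frac{2p}{2p+s}}\Big\}.$$

**Theorem 14** *Let $q>1$, let $K$ have polynomial complexity exponent $s<2$, and take $C=\varepsilon_m^{-1/p}$. For every $\rho\in\mathcal P$,*
$$E\,\mathcal E(\pi(f_{\mathbf z}))-\nu\le\tilde c\,\varepsilon_m,\qquad E\,\mathcal R(\mathrm{sgn}(f_{\mathbf z}))-\mathcal R(f_c)\le\tilde c\,(\varepsilon_m+\sqrt{\tau\varepsilon_m}).$$
*Conversely, let $K$ be the Sobolev kernel and let $c_0$ be large enough, depending on $K$ and $q$. For every learning algorithm, the suprema over $\mathcal P$ of these two expected excess errors are at least $\varepsilon_m/\tilde c$ and $(\varepsilon_m+\sqrt{\tau\varepsilon_m})/\tilde c$. The constant $\tilde c$ does not depend on $m$ or $\tau$.*

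**Proof** The number $\varepsilon=\varepsilon_m$ lies in $[1/m,1]$ and solves
$$m\varepsilon=\big(\varepsilon^{-1/p}\max\{\tau,\varepsilon\}\big)^{s/2}.\tag{16}$$
Choose $f_{K,C}$ with $\mathcal D(C)\le2c_0\varepsilon$. Then $\Delta\le2^q\tau+2c_0\varepsilon$, and (3), (5) and (16) give the first upper bound. Proposition 6 and Jensen's inequality give the second.

For the lower bounds we use Assouad's method (see Tsybakov, 2009). Put $a=1$ if $\tau\le4\varepsilon$, and $a=\sqrt{\varepsilon/\tau}<\frac12$ otherwise. Let $\mu=\varepsilon/(2a^2)\le\frac12$ and $N=\lceil m\varepsilon\rceil\le2m\varepsilon$. Take the points of (15) in $Q_0$.

Let $\rho_\sigma$ give mass $\mu/N$ to each $x_j$, with $f_\rho(x_j)=a\sigma_j$, and the remaining mass to $(x_0,1)$. Its Bayes error is $\mu(1-a)/2\le\tau$. By (2), $f_q(x_j)=a'\sigma_j$ with $0<a'\lesssim a$. We check that $\rho_\sigma\in\mathcal P$ in three ranges of $C$.

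- Let $C\ge\varepsilon^{-1/p}$. The function $g_0+a'g_\sigma$ equals $f_q$ almost surely. By (15) and (16), its squared norm is $O(1+a^2N^{2/s})=O(\varepsilon^{1-1/p})$. So $\widetilde{\mathcal D}(C)=O(\varepsilon^{1-1/p}/C)=O(C^{-p})$.
- Let $1\le C\le\varepsilon^{-1/p}$. The conditional risk is convex, with derivative $-qf_\rho(x)$ at $0$. Hence $\mathcal E(g_0)-\nu\le q\mu aa'\lesssim\varepsilon$, and $\widetilde{\mathcal D}(C)=O(\varepsilon+1/C)=O(C^{-p})$.
- Let $C\le1$. The zero function gives $\widetilde{\mathcal D}(C)\le1\le C^{-p}$.

If $\sigma$ and $\sigma'$ differ in one coordinate, the Hellinger affinity of $\rho_\sigma$ and $\rho_{\sigma'}$ is
$$1-\frac\mu N\big(1-\sqrt{1-a^2}\big)\ge1-\frac{\mu a^2}N\ge1-\frac1{2m}.$$
The affinity of their $m$-fold products is thus at least $\frac12$. By Le Cam's inequality, the two error probabilities of any test between them sum to at least $\frac18$.

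A wrong sign at $x_j$ adds $a\mu/N$ to the misclassification error. Averaged over $\sigma$, the expected excess misclassification error is therefore at least
$$\frac{a\mu}{16}\ge\frac{\varepsilon+\sqrt{\tau\varepsilon}}{96}.$$
By Proposition 6 and Jensen's inequality, this is impossible if the expected excess $V$-risk is at most a sufficiently small multiple of $\varepsilon$ for every $\sigma$. ■

On $\mathcal P$, the two earlier capacity terms give the rates $m^{-2p/(2p+s)}$ and $\max\{m^{-p},(\tau/m)^{p/(p+1)}\}$. For fixed $\tau>0$, the rate $\varepsilon_m$ has the first exponent, together with the exact dependence on $\tau$. If $p<1$ and $\tau=O(m^{-b})$ for some $b>0$, then $\varepsilon_m$ is smaller than both by a power of $m$.

In Theorem 4 the implied constant may depend on $\rho$. So we need one distribution that is hard for infinitely many $m$, as in the strong lower bounds of Antos and Lugosi (1998).

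**Proposition 15** *Let $K$ be the Sobolev kernel with exponent $s<2$, and let $\theta>0$. For every learning algorithm there are a distribution with separation exponent $\theta$ and sample sizes $m_k\to\infty$ such that the misclassification error is at least $m_k^{-\theta/(\theta+s)-o(1)}$ with probability tending to one.*

**Proof** Choose disjoint open cubes $Q_1,Q_2,\dots$ in $Q_0$. Choose integers $N_k$ growing so fast that $\log N_k\ge2^kc_{Q_k}$ and that the numbers $t_k=N_k^{-1/s}/\log N_k$ satisfy $t_1^\theta\le\frac14$ and $t_{k+1}^\theta\le t_k^\theta/2$.

In $Q_k$ take the $N_k$ points of (15), and spread the mass $t_k^\theta$ equally over them. Put the remaining mass at $(x_0,1)$. Label the other points by independent uniform signs $\sigma$, and let $g_{k,\sigma}$ be the corresponding functions from (15).

The series $g=g_0+\sum_kt_kg_{k,\sigma}$ converges in $\mathcal H_K$, since its $k$-th term has norm at most $2^{-k}$. We have $yg(x)>0$ almost surely and $\rho_X\{|g|<t\}\le2t^\theta$ for all $t>0$. So for each $\sigma$, Definition 3 holds with $f_{\rm sp}=g/\|g\|_K$.

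Let $m_k=\lfloor N_kt_k^{-\theta}/2\rfloor$. By Chebyshev's inequality, at most $3N_k/4$ of $m_k$ sample points fall in $Q_k$, except with probability at most $8/N_k$. At least $N_k/4$ of the chosen points in $Q_k$ are then unseen. Given the sample, their labels are independent and uniform. By Chebyshev's inequality again, the classifier errs on at least $N_k/16$ of them, except with probability at most $16/N_k$.

Thus the error is below $t_k^\theta/16$ with probability at most $24/N_k$, taken over $\sigma$ and the sample. These bounds are summable. By Fubini's theorem, for almost every fixed $\sigma$ the corresponding probabilities over the sample tend to zero. Finally, $t_k^\theta=m_k^{-\theta/(\theta+s)-o(1)}$. ■

## Appendix A. Comparison of the Capacity Measures

**Proof of Proposition 2.** Monotonicity and $\Psi_m\le\Psi_\infty$ are clear. Part (a) follows from a change of variables and from $\log(1+tx)\le t\log(1+x)$.

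(b) A single point gives the lower bound, and the trace gives $\Gamma(A)\le\kappa^2A$. Let $\lambda_j$ be the eigenvalues of a weighted Gram matrix as in Definition 1. The map $f\mapsto(\sqrt{\mu_i}f(x_i))_i$ sends $\mathcal B$ onto an ellipsoid with semi-axes $\sqrt{\lambda_j}$. It sends a ball of radius $w/\sqrt A$ in $C(X)$ into a Euclidean ball of radius $w$. Projecting onto the axes longer than $w$ and comparing volumes gives
$$\log\mathcal N_\infty(w/\sqrt A)\ge\sum_j\log_+(\sqrt{\lambda_j}/w).$$
Direct integration gives $\int_0^1w\log_+(a/w)\,dw\ge\frac14\log(1+a^2)$. Also $\int_0^1w\varphi(w)^2dw\le(\int_0^1\varphi)^2$ for nonincreasing $\varphi\ge0$. Hence $\sum_j\log(1+\lambda_j)\le4\Psi_\infty(A)$.

(c) We first prove
$$\log\mathcal N_m(\eta)\le\Gamma(A')+2,\qquad A'=8\eta^{-2}\log(8m).\tag{17}$$
Fix $2m$ points and work in the span of the $K_{x_i}$, which we may assume is nonzero. Following Kiefer and Wolfowitz (1960), choose weights of total $A'$ that maximize the determinant of $T=\mathrm{Id}+\sum\mu_iK_{x_i}\otimes K_{x_i}$. The optimality condition gives $\langle K_{x_i},T^{-1}K_{x_i}\rangle\le h/A'$ for all $i$, where $h=\mathrm{tr}(\mathrm{Id}-T^{-1})>0$.

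Let $G$ be a centered Gaussian vector with covariance $T^{-1}/h$. Each $G(x_i)$ has variance at most $1/A'$, so $\max_i|G(x_i)|\le\eta/2$ with probability at least $\frac12$. For $\|f\|_K\le1$, the Kullback–Leibler divergence of the law of $f+G$ from $N(0,\mathrm{Id}/h)$ is
$$\tfrac12\big(-h+h\|f\|_K^2+\log\det T\big)\le\tfrac12\Gamma(A').$$

Take a maximal family of $N$ functions in the unit ball whose pairwise distances on the $2m$ points exceed $\eta$. It is an $\eta$-cover. Each member $f$ can be recovered from $f+G$ with probability at least $\frac12$. Fano's inequality gives $\frac12\log N\le\frac12\Gamma(A')+\log2$, which proves (17).

For $1/m\le w\le1$, (17) and (a) bound the integrand in $\Psi_m(A)$ by $cw^{-1}\sqrt{(1+\Gamma(A))\log(2m)}$. For $w<1/m$, the trivial bound $\mathcal N_m(\eta)\le(1+\kappa/\eta)^{2m}$ and (b) bound it by $c\sqrt{m(1+\Gamma(A))/w}$. Integrating and squaring proves (c). ■
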